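# A Short Proof and a Correction of the Bounds between Graph Recommendation and Single-view Contrastive Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph recommenders (GR) are usually trained with the Bayesian personalized ranking (BPR) loss, while single-view graph contrastive learning (GCL) uses Laplacian objectives such as COLES. The main theorem of Yang, Zhang, Guo and Huang (2024) states that, for unit embeddings, the BPR loss lies between two weighted COLES losses with explicit additive constants.

We give a shorter argument, which sums one scalar inequality between squared distances. It proves their upper bound on every graph and improves its constant. Their lower bound cannot be proved as stated, because it is false. Our argument proves it with one coefficient changed from $1$ to $2-\ln 2$, and no smaller coefficient works. We also determine exactly which user degree sequences guarantee the original lower bound.

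## 1 Introduction

A recommender on a user-item graph learns to score observed items above sampled ones. A single-view contrastive model learns to place adjacent nodes close together and sampled non-neighbors far apart. Yang et al. [1, Theorem 4.6] made this resemblance quantitative. They bound the BPR loss [2] from both sides by COLES losses [3] whose weights depend on the extreme degrees.

Their proof works with inner products and converts each of three partial estimates into distances. Every conversion produces constants, which are collected at the end. This raises two questions. *How much of the calculation is needed? Does it remain valid when inner products are negative?*

We answer both by using squared distances throughout. The conversions then disappear, and the sign of every term multiplied by a degree is evident. The outcome is the following.

***One scalar inequality, summed once, gives a stronger upper bound and a corrected lower bound.***

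Our contributions are these.

- We prove the upper bound of [1] under its original hypotheses, and remove a nonnegative term from it. The same few lines give a lower bound with the COLES weights of [1] and a corrected additive constant (Theorem 4.3).
- We show that a correction is necessary. The stated lower bound fails on a graph with nine nodes, and our corrected coefficient is optimal (Proposition 4.4).
- We prove the stated lower bound for every user degree sequence on which it is universally valid. These include all sequences with $d_{\max}\le d_{\min}/(1-\ln2)$ (Proposition 4.5).

**Outline.** Section 2 reviews earlier work, and Section 3 defines the losses. Section 4 states the results and compares the two proofs. Appendix A contains all proofs, none of which invokes a result of [1].

## 2 Related Work

**Graph Contrastive Learning.** Zhu, Sun and Koniusz [3] introduced COLES as a contrastive version of Laplacian eigenmaps. Writing a contrastive loss in squared distances is a standard device. For example, it is used to relate GRACE to the triplet loss [4]. In these variables, a BPR summand has the soft-margin triplet form used by Hermans et al. [5]. Bao et al. [6] use the log-sum-exp form of contrastive and supervised classification losses to compare them from both sides.

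**Graph Recommender.** BPR is due to Rendle et al. [2] and is the training loss of LightGCN [7]. Wang et al. [8] write normalized BPR as an alignment term plus a log-sum-exp term. Wu et al. [9] relate the training dynamics of a contrastive loss to graph convolution.

The closest work is [1]. We retain the log-sum-exp decomposition used in [1, 8], and we take from [1] the idea of bounding the resulting convex function by its chord. We know of no other proof of the bounds in [1], and of no earlier correction. All our statements about [1] concern its July 2024 arXiv version.

## 3 Preliminaries

Consider a bipartite graph with $n_u$ users and $m$ user-item edges. User $u$ has neighbor set $\mathcal N_u$ and degree $d_u\ge1$, so $\sum_u d_u=m$. It also has a set $\mathcal N_u^-$ of $K\ge1$ non-adjacent items, its negative samples. These sets are arbitrary and fixed. Throughout, $i$ ranges over $\mathcal N_u$ and $j$ ranges over $\mathcal N_u^-$.

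Let $\mathbf L$ be the Laplacian of the edges $(u,i)$, and let $\mathbf L^-$ be the Laplacian of the $Kn_u$ pairs $(u,j)$. Node $x$ has embedding $\mathbf e_x$, and the matrix $\mathbf E$ has rows $\mathbf e_x^T$.

We write $d_{\min}$ and $d_{\max}$ for the extreme user degrees. Theorem 4.3 and its proof are unchanged if the extremes are taken over all nodes.

### 3.1 The recommendation loss

With scores $\hat y_{ux}=\mathbf e_u^T\mathbf e_x$, the BPR loss is

$$
\mathcal L_{\mathrm{BPR}}=\sum_{u,i,j}\ln\bigl(1+e^{\hat y_{uj}-\hat y_{ui}}\bigr).
$$

As in the proof in [1], we leave out the $L_2$ penalty on the initial embeddings. To include it, add it to every side of the inequalities below.

### 3.2 The single-view GCL loss

The COLES loss with weight $\beta$ is $\mathcal L^+_{\mathrm{COLES}}-\beta\mathcal L^-_{\mathrm{COLES}}$, where

$$
\begin{aligned}
\mathcal L^+_{\mathrm{COLES}}&=\mathrm{Tr}(\mathbf E^T\mathbf L\mathbf E)=\sum_{u,i}\|\mathbf e_u-\mathbf e_i\|^2,\\
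\mathcal L^-_{\mathrm{COLES}}&=\mathrm{Tr}(\mathbf E^T\mathbf L^-\mathbf E)=\sum_{u,j}\|\mathbf e_u-\mathbf e_j\|^2 .
\end{aligned}
\tag{1}
$$

The equalities on the right hold edge by edge. An edge $(u,x)$ contributes $\mathbf b\mathbf b^T$ to its Laplacian, where $\mathbf b$ is the difference of the coordinate vectors of $u$ and $x$. It therefore contributes $\|\mathbf E^T\mathbf b\|^2=\|\mathbf e_u-\mathbf e_x\|^2$ to the trace.

## 4 Theoretical Analysis

We use the same assumption as [1].

**Assumption 4.1.** Every embedding is a unit vector.

### 4.1 The bounds between loss functions

Put $c=\ln\frac{2e^2}{e^2+1}=\ln2-\ln(1+e^{-2})$. The main theorem of [1] asserts that

$$
\begin{aligned}
&\frac K2\mathcal L^+_{\mathrm{COLES}}-\frac{d_{\min}}2\mathcal L^-_{\mathrm{COLES}}+d_{\min}Kn_u-mK\;\le\;\mathcal L_{\mathrm{BPR}}\\
&\qquad\le\;\frac K2\mathcal L^+_{\mathrm{COLES}}-\frac{c\,d_{\max}}4\mathcal L^-_{\mathrm{COLES}}+d_{\max}Kn_u\ln\frac{2e^3+2e}{e^2+1}-mK .
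\end{aligned}
$$

The fraction in the last logarithm equals $2e$. The assertion can therefore be written as

$$
\mathcal C_{\min}-\Delta_{\min}\;\le\;\mathcal L_{\mathrm{BPR}}\;\le\;\mathcal C_{\max}+\Delta_{\max},
\tag{2}
$$

where

$$
\begin{aligned}
\mathcal C_{\min}&=\frac K2\mathcal L^+_{\mathrm{COLES}}-\frac{d_{\min}}2\mathcal L^-_{\mathrm{COLES}},
&\Delta_{\min}&=K(m-d_{\min}n_u),\\
\mathcal C_{\max}&=\frac K2\mathcal L^+_{\mathrm{COLES}}-\frac{c\,d_{\max}}4\mathcal L^-_{\mathrm{COLES}}+d_{\max}Kn_u\ln2,
&\Delta_{\max}&=K(d_{\max}n_u-m).
\end{aligned}
$$

Both $\Delta_{\min}$ and $\Delta_{\max}$ are nonnegative, and both vanish when all users have the same degree.

The only estimate we need is the following. It and the main theorem are proved in Appendix A.1.

**Lemma 4.2.** *For $p,q\in[0,2]$,*

$$
\max\{-q,\ \ln2-2\}\;\le\;\ln(e^{-p}+e^{-q})\;\le\;\ln2-\frac c2\,q,
$$

*and the right-hand side is positive.*

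**Theorem 4.3.** *For every graph, every choice of negative samples and all unit embeddings,*

$$
\mathcal C_{\min}-(2-\ln2)\,\Delta_{\min}\;\le\;\mathcal L_{\mathrm{BPR}}\;\le\;\mathcal C_{\max}.
$$

Since $\Delta_{\max}\ge0$, this implies the upper bound in (2), and it is strictly stronger whenever the user degrees differ. The lower bound differs from that in (2) only by a number independent of the embeddings. Thus the two contrastive objectives are exactly those of [1].

**Comparison of the proofs.** The proof in [1] consists of a coordinate expansion of the trace, four displayed chains with fourteen steps in total, and a final recombination. Ours consists of the edgewise observation (1), Lemma 4.2 and two displays. It has no separate estimate of the positive part, no conversion back from scores, and no constants to recombine. The term $\Delta_{\max}$ never appears, because it arises only from replacing $d_u$ by $d_{\max}$ before passing to distances.

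The chord inequality, which we retain, is itself a special case of the upper bound. Indeed, take one user with one positive item $i$ and one negative item $j$, and let $\mathbf e_i=\mathbf e_u$. The upper bound in (2) then reads $\ln(1+e^{-q})\le\ln2-cq/2$, where $q=\frac12\|\mathbf e_u-\mathbf e_j\|^2$.

### 4.2 The range of the original lower bound

The results in this subsection explain why the statement must change. They are not needed for Theorem 4.3, and their proofs are in Appendix A.2.

The lower-bound argument in [1] uses the step

$$
\sum_u d_u\sum_j\hat y_{uj}\;\ge\; d_{\min}\sum_{u,j}\hat y_{uj}.
$$

This step can fail for negative scores, and so can its conclusion. Put $\rho=1/(1-\ln2)\approx3.259$.

**Proposition 4.4.** *If $m/n_u>\rho\,d_{\min}$, some unit embedding violates the lower bound in (2). Moreover, the coefficient $2-\ln2$ in Theorem 4.3 cannot be replaced by a smaller constant.*

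For a concrete example, take two users with disjoint neighbor sets of sizes $1$ and $6$. Let $K=1$, and let each user sample an item of the other. Embed both users at a unit vector $\mathbf v$ and all seven items at $-\mathbf v$. Then $\mathcal L^+_{\mathrm{COLES}}=28$ and $\mathcal L^-_{\mathrm{COLES}}=8$. The minimum degree is $1$, whether taken over users or over all nodes. The asserted lower bound is

$$
14-4+2-7=5,\qquad\text{whereas}\qquad \mathcal L_{\mathrm{BPR}}=7\ln2<4.86 .
$$

The encoder does not exclude this example. With $L=3$, the LightGCN formula in [1] is $\mathbf E=\frac14(\mathbf I+\tilde{\mathbf A}+\tilde{\mathbf A}^2)\mathbf E^{(0)}$, where $\tilde{\mathbf A}$ is the symmetric normalized adjacency matrix. This map is invertible, since $1+x+x^2>0$ for real $x$.

To describe when the original lower bound survives, define

$$
\varphi(t)=\min_{0\le q\le2}\Bigl[\ln(1+e^{q-2})-(1-t)(q-1)\Bigr].
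$$

**Proposition 4.5.** *Fix $K$, the user degrees $(d_u)$, and an embedding dimension of at least two. Allow isolated items. The lower bound in (2) holds for all graphs with these user degrees, all negative samples and all unit embeddings if and only if*

$$
\sum_u d_u\,\varphi(d_{\min}/d_u)\ge0 .
$$

*In particular, it holds whenever $d_{\max}\le\rho\,d_{\min}$. The number $\rho$ in this last statement cannot be increased.*

## 5 Conclusion

In squared distances, the comparison between BPR and COLES reduces to summing one inequality on $[0,2]^2$. This proves and improves the upper bound of Yang et al. Their lower bound is false in general, but it holds on every graph once $\Delta_{\min}$ is given the optimal coefficient $2-\ln2$. Their conclusion that BPR lies between two weighted single-view contrastive losses, up to additive constants, therefore stands with the same weights.

## A Proofs

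### A.1 The main theorem

**Proof of Lemma 4.2.** The sum $e^{-p}+e^{-q}$ lies between $\max\{e^{-q},2e^{-2}\}$ and $1+e^{-q}$. The function $\ln(1+e^{-q})$ is positive, and it is convex because its derivative $-1/(1+e^q)$ is increasing. On $[0,2]$ it therefore lies below its chord, which is $\ln2-cq/2$. ∎

**Proof of Theorem 4.3.** Put $p_{ui}=\frac12\|\mathbf e_u-\mathbf e_i\|^2=1-\hat y_{ui}$ and $q_{uj}=\frac12\|\mathbf e_u-\mathbf e_j\|^2=1-\hat y_{uj}$. Both lie in $[0,2]$. Each BPR summand is $\ln(1+e^{p-q})=p+\ln(e^{-p}+e^{-q})$, so (1) gives

$$
\mathcal L_{\mathrm{BPR}}=\frac K2\mathcal L^+_{\mathrm{COLES}}+\sum_{u,j}S_{uj},
\qquad S_{uj}=\sum_{i\in\mathcal N_u}\ln(e^{-p_{ui}}+e^{-q_{uj}}).
$$

Apply Lemma 4.2 to the $d_u$ terms of $S_{uj}$. From below, bound $d_{\min}$ of them by $-q_{uj}$ and the rest by $\ln2-2$. From above, bound each by the positive number $\ln2-cq_{uj}/2$. This gives

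$$
-d_{\min}\,q_{uj}-(2-\ln2)(d_u-d_{\min})\;\le\;S_{uj}\;\le\;d_{\max}\Bigl(\ln2-\frac c2\,q_{uj}\Bigr).
$$

Summing over the $Kn_u$ pairs $(u,j)$ proves the theorem, since $\sum_{u,j}q_{uj}=\frac12\mathcal L^-_{\mathrm{COLES}}$ and $\sum_{u,j}(d_u-d_{\min})=\Delta_{\min}$. ∎

### A.2 The original lower bound

**Proof of Proposition 4.4.** Embed all users at a unit vector $\mathbf v$ and all items at $-\mathbf v$. Every squared distance in (1) equals $4$, so

$$
\mathcal L_{\mathrm{BPR}}=mK\ln2,\qquad \mathcal C_{\min}=2\Delta_{\min}.
$$

For this embedding, the inequality $\mathcal C_{\min}-\gamma\Delta_{\min}\le\mathcal L_{\mathrm{BPR}}$ is equivalent to

$$
(2-\gamma)\Bigl(1-\frac{d_{\min}n_u}{m}\Bigr)\le\ln2 .
\tag{3}
$$

For $\gamma=1$, this fails exactly when $m/n_u>\rho\,d_{\min}$.

For the second claim, take one user of degree $1$ and $K$ users of degree $b$, with disjoint neighbor sets. Each user has at least $K$ non-adjacent items to sample. As $b\to\infty$ we have $d_{\min}n_u/m\to0$, so (3) forces $\gamma\ge2-\ln2$. ∎

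**Proof of Proposition 4.5.** Put $t_u=d_{\min}/d_u$, and define $p_{ui}$ and $q_{uj}$ as in Appendix A.1. Each pair $(u,j)$ belongs to $d_u$ triples $(u,i,j)$. Hence

$$
\mathcal C_{\min}-\Delta_{\min}=\sum_{u,i,j}\bigl[p_{ui}-t_uq_{uj}-(1-t_u)\bigr].
$$

Using $\ln(1+e^{p-q})=p-q+\ln(1+e^{q-p})$ and then $p_{ui}\le2$, we obtain

$$
\begin{aligned}
\mathcal L_{\mathrm{BPR}}-(\mathcal C_{\min}-\Delta_{\min})
&=\sum_{u,i,j}\Bigl[\ln(1+e^{q_{uj}-p_{ui}})-(1-t_u)(q_{uj}-1)\Bigr]\\
&\ge K\sum_u d_u\,\varphi(t_u).
\end{aligned}
\tag{4}
$$

This proves sufficiency.

For necessity, we show that equality in (4) is attained. Give the users disjoint neighbor sets of the prescribed sizes. Add $K$ isolated items, embed them at a unit vector $\mathbf v$, and use them as every user's negative samples. Let $q_u\in[0,2]$ attain the minimum defining $\varphi(t_u)$. Choose a unit vector $\mathbf e_u$ with $\mathbf e_u^T\mathbf v=1-q_u$, and embed the neighbors of $u$ at $-\mathbf e_u$. Then $p_{ui}=2$ and $q_{uj}=q_u$, so (4) is an equality.

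Now suppose $d_{\max}\le\rho\,d_{\min}$, so that $0\le1-t_u\le\ln2$ for all $u$. For $q\le1$, the expression defining $\varphi(t_u)$ is positive. For $1\le q\le2$, the inequality $e^x\ge1+x$ and the convexity of $2^x$ give $1+e^{q-2}\ge q\ge2^{q-1}$. Therefore

$$
\ln(1+e^{q-2})\ge(q-1)\ln2\ge(1-t_u)(q-1).
$$

Thus $\varphi(t_u)\ge0$ for every $u$, and the lower bound in (2) holds.

Finally, given $\rho'>\rho$, choose positive integers $a,b$ with $\rho<b/a\le\rho'$. Take one user of degree $a$ and $N\ge K$ users of degree $b$, with disjoint neighbor sets. Then $d_{\max}\le\rho'd_{\min}$, while $m/n_u\to b>\rho\,d_{\min}$ as $N\to\infty$. For large $N$, Proposition 4.4 gives an embedding that violates the lower bound in (2). ∎
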